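# A Square-Root Law for Lossy Group Testing with Dependent Infections

Claude

*Autonomous unpublished manuscript*

**Abstract.** When tests are too scarce to classify everyone correctly, Shannon's distortion-rate function gives a lower bound on the cost of the remaining errors. We ask how many pooled tests may be needed to reach this cost if infection statuses are dependent, and we determine the worst case. At average prevalence $p$, matching a source code of $R$ bits per individual takes up to $H_2(p)\,\phi(R/H_2(p))\pm 7p$ tests per individual, where $\phi$ is the inverse of $u\mapsto 2u-1+(1-u)e^{-u/(1-u)}$. Up to absolute constants, this is $p$ plus the geometric mean of the Shannon rate and the counting bound. A strategy with two phases attains the bound without increasing either error probability of any individual. The converse holds for every family of yes/no questions of size $2^{2^{o(N)}}$, where $N$ is the population size. Thus, in the worst case, no such family improves on ordinary pools by more than $O(p)$.

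*Keywords:* group testing, dependent infections, rate-distortion theory, area theorem

## 1. Introduction

A pooled test reveals whether a group contains an infected individual [2]. If there are too few tests to identify everyone, the tester has to accept false positives and false negatives. Koliander and Pichler [1] assign costs to these errors and observe that a testing strategy is a lossy source code with a restricted encoder. No strategy can therefore beat Shannon's distortion-rate function.

They evaluate this bound for independent individuals and list independence among the limitations of their model. The bound itself is valid for every joint distribution, and for given marginals dependence can only lower it. A source code may exploit any pattern in the population, however, while a pool only reports a logical OR. This leads to our question: *how much of the saving that dependence offers to a source code can be collected by tests?*

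### Previous work

For exact identification, entropy is the right benchmark. For independent individuals, Li et al. [3] use $O(H(\mathbf X)+\mu)$ tests, where $\mu$ is the expected number of infections, and Kealy et al. [4] refine this bound. Dependence has been studied in community models [5] and for general set systems [6]. The work closest to ours is by Nikpey et al. [7], who allow an arbitrary joint distribution. They obtain $O(H(\mathbf X)+\mu)$ tests when the number of infections is concentrated, and they show that a term of order $\mu$ can be necessary.

These results aim at recovering the whole infected set. Approximate recovery has mostly been considered for uniform or independent priors [8, Section 5.1]. We know of no earlier comparison between group testing and the distortion-rate function of a general source.

Several of our tools are known. The strategy uses alphabetic codes [9] and the one stage group testing (1SG) of [10, 1], with group sizes that play the role of fingerprint lengths in approximate membership testers [11]. Its analysis combines the area theorem [12] with the idea of revealing a random sample to weaken dependence [13]. The converse uses doubly exponential concentration of random codebooks, as in [14], and an overlap computation like the one in the second moment proof of the spread lemma [15]. A geometric mean also appears, for different reasons, in interactive compression [16].

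### Contributions

We determine the worst-case number of tests as a function of the Shannon rate, up to $7p$ tests per individual, for all $p\le1/2$ and all positive rates up to the counting bound $H_2(p)$.

The answer differs from what the two special cases suggest. With independent individuals, or with exact identification, the Shannon bound is accurate up to $O(p)$. When dependence and errors are both present, the gap can be $0.3178\ldots\cdot H_2(p)-O(p)$, which is of order $p\log(1/p)$.

Section 2 sets up the model and Section 3 states the results. Section 4 explains the square root by an example. Section 5 derives the main theorems from two information-theoretic statements, and Section 6 discusses limitations. The remaining proofs are in the appendices.

## 2. Problem formulation

Let $\Omega=\{0,1\}$. The status vector $\mathbf X=(X_1,\dots,X_N)$ has an arbitrary known distribution on $\Omega^N$, and $X_n=1$ means that individual $n$ is infected. We write $\mu=\sum_n\mathbb E[X_n]$ and call $\mu/N$ the *average prevalence*. As in [1], a false positive for individual $n$ costs $b_n>0$ and a false negative costs $c_n>0$. The total cost of the assignment $\mathbf y$ is denoted by $\rho(\mathbf x,\mathbf y)$.

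A *testing strategy* tests pools adaptively and then outputs an assignment $\hat{\mathbf Y}\in\Omega^N$. Tests are noiseless. We allow private randomness and a random number $K$ of tests; fixed budgets are treated in Remark 3.7. Define

$$
R_{\rm test}^{(\mathbf X,\rho)}(D)=\inf\Big\{\tfrac1N\mathbb E[K]\;:\;\tfrac1N\mathbb E[\rho(\mathbf X,\hat{\mathbf Y})]\le D\Big\},
$$

$$
D_{\rm I}^{(\mathbf X,\rho)}(R)=\min_{\mathbf Y:\,I(\mathbf X;\mathbf Y)\le NR}\tfrac1N\mathbb E[\rho(\mathbf X,\mathbf Y)].
$$

Logarithms and information are to base 2, and $H_2$ is the binary entropy function. Since $\mathbb E[K]\ge I(\mathbf X;\hat{\mathbf Y})$, a strategy with $R$ tests per individual has cost at least $D_{\rm I}^{(\mathbf X,\rho)}(R)$. We study the rate that is needed to reach this cost in the worst case,

$$
R^*(p,R)=\limsup_{N\to\infty}\ \sup_{\mathbf X,\rho}\ R_{\rm test}^{(\mathbf X,\rho)}\big(D_{\rm I}^{(\mathbf X,\rho)}(R)\big).
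$$

The supremum is over all costs and all distributions on $\Omega^N$ with average prevalence at most $p$.

## 3. Results

Define

$$
\psi(u)=2u-1+(1-u)\,e^{-u/(1-u)}\quad(0\le u<1),\qquad\psi(1)=1 .
$$

With $x=u/(1-u)$, the inequality $e^{-x}\le1/(1+x)$ gives

$$
\psi(u)=\frac{x-1+e^{-x}}{1+x}\le u^2,\qquad \psi'(u)=2-(2+x)e^{-x}\ge u .
$$

Hence $\psi$ is an increasing bijection of $[0,1]$. Its inverse $\phi$ satisfies $\sqrt r\le\phi(r)\le\sqrt{2r}$.

**Theorem 3.1.** *For $0<p\le1/2$ and $0<R\le H_2(p)$,*

$$
\Big|R^*(p,R)-H_2(p)\,\phi\Big(\frac{R}{H_2(p)}\Big)\Big|\le7p .
$$

*Moreover,*

$$
\tfrac1{17}\Big(p+\sqrt{R\,H_2(p)}\Big)\le R^*(p,R)\le7\Big(p+\sqrt{R\,H_2(p)}\Big).
$$

The upper bound is a consequence of the following theorem, which does not refer to costs at all.

**Theorem 3.2.** *Let $(\mathbf X,\mathbf Y)$ be any random pair on $\Omega^N\times\Omega^N$, and let $h>0$ satisfy $h\ge\sum_nH(X_n)$. There is a testing strategy such that, for every $n$,*

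$$
\begin{aligned}
\Pr[X_n=0,\hat Y_n=1]&\le\Pr[X_n=0,Y_n=1],\\
\Pr[X_n=1,\hat Y_n=0]&\le\Pr[X_n=1,Y_n=0],
\end{aligned}\tag{1}
$$

*and*

$$
\mathbb E[K]\le h\,\phi\big(I(\mathbf X;\mathbf Y)/h\big)+7\mu+8 .
$$

The strategy has two building blocks, both evaluated in Appendix B. The first is a direct application of alphabetic coding. The second is 1SG with individually chosen group sizes, where the positive groups are found by means of the first.

**Lemma 3.3.** *Any $\mathbf X$ can be identified exactly with $\mathbb E[K]\le H(\mathbf X)+2\mu+2$.*

**Lemma 3.4.** *For any pair $(\mathbf X,\mathbf Y)$, some strategy satisfies (1) with*

$$
\mathbb E[K]\le\sum_nI(X_n;Y_n)+7\mu+6 .
$$

For independent individuals, $\sum_nI(X_n;Y_n)\le I(\mathbf X;\mathbf Y)$. The lemmas therefore show that the Shannon bound is accurate up to $O(\mu+1)$ tests in the lossless case and in the independent case.

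In general, we identify a random fraction of the population exactly, by Lemma 3.3. We then apply Lemma 3.4 to everyone else, using the posterior distribution. The next theorem shows that this cannot be improved in the worst case, even with much more powerful tests.

**Theorem 3.5.** *Fix $0<p\le1/2$, $0<R\le H_2(p)$, and $c\ge p^{-1}\log(1/p)$. Let $b_n=1$ and $c_n=c$ for all $n$. For each $N$, let $\mathcal Q_N$ be a family of at most $2^{2^{o(N)}}$ functions $\Omega^N\to\Omega$.*

*For all large $N$, there is a distribution of $\mathbf X$ with $\Pr[X_n=1]=\lfloor pN\rfloor/N$ for all $n$ that has the following property. Every adaptive strategy that asks questions from $\mathcal Q_N$ and has expected cost per individual at most $D_{\rm I}^{(\mathbf X,\rho)}(R)$ satisfies*

$$
\tfrac1N\mathbb E[K]\ge H_2(p)\,\phi\big(R/H_2(p)\big)-7p .
$$

The family may contain all pools, all threshold tests, all parities, and all Boolean circuits of size $2^{o(N)}$. Some limit on its size is needed, since an unrestricted tester could ask for the bits of a codeword. All individuals in Theorem 3.5 share the same prevalence and costs, so dependence alone is responsible for the gap.

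**Corollary 3.6.** *Let $x_*$ be the positive solution of $e^x=2+x$. Then*

$$
\sup_{0<R\le H_2(p)}\big(R^*(p,R)-R\big)=\frac{H_2(p)}{2+x_*}+O(p),\qquad\frac1{2+x_*}=0.3178\ldots
$$

Indeed, $u-\psi(u)=(1-e^{-x})/(1+x)$ is maximal at $x=x_*$. The ratio $R^*(p,R)/R$ is also unbounded: at $R=p$, it has order $\sqrt{\log(1/p)}$.

**Remark 3.7.** Theorem 3.5 applies in particular to the fixed budgets of [1]. Theorem 3.2 carries over to fixed budgets for a population made of many independent copies of $\mathbf X$. Run the strategy on each copy and stop when a budget slightly above the mean is exhausted. By the law of large numbers, the additional cost per individual vanishes. The randomness can then be fixed.

## 4. Example case

This section gives the intuition and is not used in the proofs. Consider $k$ communities of $2^L$ individuals, with one infection in each, so that the counting bound is about $kL$. All infections occurred at one of $2^B$ possible sites. Every site has a known, random-looking list of visitors, which covers a fraction $2^{-m}$ of each community. A source code names the site in $B$ bits and declares its visitors infected.

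A tester has two obvious ways to match this.

- It can ignore the sites and bisect each community $m$ times. This takes $km$ tests.
- It can locate some infections exactly, at $L$ tests each. Every located infection eliminates all but a fraction $2^{-m}$ of the sites, so this takes about $BL/m$ tests.

For $m=\sqrt{BL/k}$, both options require $\sqrt{B\cdot kL}$ tests.

The true worst case is a hierarchy of sites in which finer levels are harder to learn. It is tuned so that all sample sizes are equally expensive for the tester. The resulting values are as follows.

| Shannon rate $R/H_2(p)$ | 0.005 | 0.037 | 0.184 | 0.512 | 0.800 |
|---|---|---|---|---|---|
| Worst-case test rate $R^*/H_2(p)$ as $p\to0$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |

## 5. Information theoretic details

Let $S_t$ contain each individual independently with probability $t$, independently of $(\mathbf X,\mathbf Y)$. Define the polynomials

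$$
g(t)=\sum_nH\big(X_n\,\big|\,\mathbf X_{S_t\setminus\{n\}}\big),\qquad s(t)=\sum_nI\big(X_n;Y_n\,\big|\,\mathbf X_{S_t\setminus\{n\}}\big),
$$

where the conditioning includes the set $S_t\setminus\{n\}$ itself. The following lemma is proved in Appendix A.1.

**Lemma 5.1.** *We have $H(\mathbf X_{S_t}\mid S_t)=\int_0^tg$. If $h>0$ and $h\ge\sum_nH(X_n)$, then*

$$
\min_{0\le t\le1}\Big(\int_0^tg+(1-t)s(t)\Big)\le h\,\phi\big(I(\mathbf X;\mathbf Y)/h\big).
$$

For the converse, we define *tree sources*. Fix integers $m,\ell\ge1$ and put $L=m+\ell$. There are $k$ communities of $2^L$ individuals, with exactly one infection in each. A configuration is thus an element of $\Sigma=\{1,\dots,2^L\}^k$. Set

$$
\tau_j=1-e^{-j/\ell},\qquad B_j=\lceil\tau_jk\rceil .
$$

Take a tree of depth $m$ in which each node at depth $j-1$ has $2^{B_j}$ children. Every node carries a *box*, that is, a product of $k$ subsets of $\{1,\dots,2^L\}$, called its sides. The root carries $\Sigma$. Each side of a child consists of half of the corresponding side of its parent. The source draws a uniform path $V_0,\dots,V_m$ from the root to a leaf, and then a uniform configuration $X$ in the box of $V_m$.

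**Theorem 5.2.** *Fix $m,\ell\ge1$ and $c\ge m2^\ell$. Let false positives cost $1$ and false negatives cost $c$. For each $k$, let $\mathcal Q'_k$ be a family of at most $2^{2^{o(k)}}$ functions $\Sigma\to\Omega$. The boxes can be chosen so that every strategy with questions from $\mathcal Q'_k$ and total cost $\rho$ satisfies*

$$
\mathbb E[K]+2^{-\ell}\big(k+\mathbb E[\rho]\big)\ge k(m-1)-o(k),
$$

*where the term $o(k)$ does not depend on the strategy.*

The proof is given in Appendix A.2. We can now derive the results of Section 3.

*Proof of Theorem 3.2.* Let $t$ attain the minimum in Lemma 5.1. Draw $S_t$ and identify $\mathbf X_{S_t}$ by Lemma 3.3. This takes at most $\int_0^tg+2t\mu+2$ tests on average, and it makes no errors on $S_t$.

Next apply Lemma 3.4 to the conditional distribution of $(X_n,Y_n)_{n\notin S_t}$ given $(S_t,\mathbf X_{S_t})$. The event $n\notin S_t$ has probability $1-t$ and is independent of $S_t\setminus\{n\}$. So this phase takes at most $(1-t)s(t)+7(1-t)\mu+6$ tests on average. The inequalities (1) hold conditionally, and hence also on average. Lemma 5.1 bounds the total number of tests as claimed. ∎

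*Proof of Theorem 3.5.* Put $u=\phi(R/H_2(p))$, $L=\lfloor\log(1/p)\rfloor$, and $k=\lfloor pN\rfloor$. Then

$$
pL\le H_2(p)\le p\log(e/p)\le p(L+2.5).\tag{2}
$$

If $uL<2$, the asserted lower bound is negative and there is nothing to prove. Otherwise, let $m=\lfloor uL\rfloor-1\ge1$ and $\ell=L-m\ge1$. Note that $\ell\ge(1-u)L$ and $c\ge m2^\ell$.

Pad a tree source with $N-k2^L\ge0$ healthy individuals and apply an independent uniform cyclic shift. Each individual then has prevalence $k/N$. For a given shift, every question in $\mathcal Q_N$ is a function on $\Sigma$. Let $\mathcal Q'_k$ contain all these functions, for all shifts and for the boundedly many $N$ with $\lfloor pN\rfloor=k$. Choose the boxes by Theorem 5.2.

Let $\mathbf Y$ mark the individuals in the sides of the box of $V_m$, after the shift. Its cost is $k(2^\ell-1)$, and $I(\mathbf X;\mathbf Y)\le\sum_jB_j+\log N$. Furthermore,

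$$
\sum_{j=1}^m\tau_j\le\int_1^{m+1}(1-e^{-x/\ell})\,dx<\int_0^{uL}\big(1-e^{-x/((1-u)L)}\big)\,dx=L\psi(u),
$$

where the last integrand is read as $1$ if $u=1$. By (2), $kL\psi(u)\le NR$. Because the inequality above is strict, $I(\mathbf X;\mathbf Y)\le NR$ for large $N$. Hence $ND_{\rm I}^{(\mathbf X,\rho)}(R)\le k(2^\ell-1)$.

Now consider a strategy whose expected total cost is at most $k(2^\ell-1)$. Apply Theorem 5.2 for each value of the shift and average. Errors on the padding only add to the cost, so

$$
\mathbb E[K]\ge k(m-2)-o(k)\ge Np(uL-4)-o(N)\ge N\big(uH_2(p)-6.5p\big)-o(N).
$$

This proves the claim for large $N$. ∎

*Proof of Theorem 3.1.* For the upper bound, apply Theorem 3.2 to a $\mathbf Y$ that attains $D_{\rm I}^{(\mathbf X,\rho)}(R)$. The choice $h=NH_2(p)$ is admissible because $H_2$ is concave and increases on $[0,1/2]$. The lower bound is Theorem 3.5 for the family of all pools.

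For the second statement, we use an example from [7]. Let $k=\lfloor pN\rfloor$. Among the first $k+1$ individuals, let all but a uniformly chosen one be infected, and let everyone else be healthy. For large $N$, the entropy is below $NR$, so $D_{\rm I}^{(\mathbf X,\rho)}(R)=0$. A pool is informative only if it contains exactly one of these $k+1$ individuals. Exact identification therefore takes at least $k/2$ tests on average, and $R^*(p,R)\ge p/2$.

Together with $\sqrt r\le\phi(r)$, this gives

$$
p+\sqrt{RH_2(p)}\le R^*(p,R)+8p\le17R^*(p,R).
$$

The remaining inequality follows from $\phi(r)\le\sqrt{2r}$. ∎

## 6. Discussion

For dependent populations, a small Shannon rate does not imply that a comparably small number of tests will do. A source code describes a hidden cause directly, while a tester has to infer it from the infections it locates. Theorem 3.2 limits the resulting loss, and Theorem 3.5 shows that changing the type of binary test does not remove it.

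The results have the following limitations.

- The formula is sharp to leading order as $p\to0$, provided that $RH_2(p)/p^2\to\infty$. We have not optimized the constant $7$. The gap in Corollary 3.6 exceeds $7p$ only for prevalences below about $10^{-6}$.
- The extremal sources are obtained by a random construction and have long-range dependence. We do not determine the gap for households or contact networks.
- The strategy is fully adaptive and uses exact posterior probabilities. We make no claim about its running time.
- Tests are noiseless, and pools may have any size.

## Appendix A. Proofs of information theoretic results

### A.1. Proof of Lemma 5.1

Give the individuals independent uniform labels in $[0,1]$, and let $S_t$ be the set of those with label below $t$. Apply the chain rule in the order of the labels. Given that $n$ has label $t'$, its predecessors are distributed as $S_{t'}\setminus\{n\}$. This yields $H(\mathbf X_{S_t}\mid S_t)=\int_0^tg$, and also

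$$
I(\mathbf X;\mathbf Y)=\int_0^1\sum_nI\big(X_n;\mathbf Y\mid\mathbf X_{S_t\setminus\{n\}}\big)\,dt\ge\int_0^1s .
$$

Let $\kappa$ be the minimum in the lemma, and put $\lambda=h-\kappa$. Taking $t=0$ shows that $\kappa\le s(0)\le g(0)\le h$. The difference

$$
g(t)-s(t)=\sum_nH\big(X_n\mid Y_n,\mathbf X_{S_t\setminus\{n\}}\big)
$$

is nonincreasing in $t$, so it is at most $g(0)-s(0)\le\lambda$. With $F(t)=\int_0^ts$, the definition of $\kappa$ therefore gives

$$
F(t)+\lambda t+(1-t)F'(t)\ge\kappa .
$$

For $t<1$, this says that

$$
\Big(\frac{F(t)}{1-t}\Big)'\ge\frac{\kappa-\lambda}{(1-t)^2}+\frac{\lambda}{1-t}.
$$

Integrating, and using $s\ge0$, we obtain

$$
I(\mathbf X;\mathbf Y)\ge F(t)\ge(\kappa-\lambda)t-\lambda(1-t)\ln(1-t).
$$

If $\lambda>0$, choose $t=1-e^{-\kappa/\lambda}$. The right-hand side becomes $\kappa-\lambda+\lambda e^{-\kappa/\lambda}=h\psi(\kappa/h)$. If $\lambda=0$, letting $t\to1$ gives the same bound. Applying $\phi$ completes the proof. ∎

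### A.2. Proof of Theorem 5.2

We show that when the answers first single out a node of the tree, they also fix the positions of many infections. These positions are paid for in tests, even though the final assignment does not need them.

Throughout, $k$ is large and $T=kL$. For $x,x'\in\Sigma$, let $\langle x,x'\rangle$ be the number of coordinates in which they agree. For a node $v$, let $U_v$ be the uniform distribution on its box. Let $P_v$ be the distribution of $X$ given that the path visits $v$. Thus $P_v$ is the average of $P_{v'}$ over the children $v'$ of $v$, and $P_v=U_v$ at a leaf.

**Step 1: a reference distribution.** An assignment is a tuple $\hat y=(\hat y_1,\dots,\hat y_k)$, where $\hat y_i$ is the set declared infected in community $i$. For $z\in\Sigma$, define a probability distribution on $\Sigma$ by

$$
\nu_{z,\hat y}(x)=\prod_{i=1}^k\frac{\mathbf 1[x_i=z_i]+2^{-\ell}\,\mathbf 1[x_i\in\hat y_i]+2^{-L}}{2+2^{-\ell}|\hat y_i|}.
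$$

Suppose that $\hat y$ has $f_+$ false positives and $f_-$ false negatives with respect to $x$. Then $\sum_i|\hat y_i|\le k+f_+$. Using $\log(2+a)\le1+a$ for $a\ge0$, and then $m\le2^{-\ell}c$, we get

$$
\begin{aligned}
\log\frac1{\nu_{z,\hat y}(x)}&\le\ell\big(k-\langle x,z\rangle\big)+mf_-+k+2^{-\ell}(k+f_+)\\
&\le\ell\big(k-\langle x,z\rangle\big)+k+2^{-\ell}\big(k+\rho(x,\hat y)\big).
\end{aligned}\tag{A.1}
$$

**Step 2: choice of the boxes.** Let $\mathcal A$ consist of the following subsets of $\Sigma$:

- all intersections of at most $T$ sets $q^{-1}(0)$ or $q^{-1}(1)$ with $q\in\mathcal Q'_k$;
- all sets $\{x:\nu_{z,\hat y}(x)\ge\gamma\}$, over all $z$, $\hat y$, and $\gamma$.

There are $2^{O(k)}$ sets of the second kind, and the tree has $M=2^{O(k)}$ nodes. Put

$$
\Lambda=3+\ln(2M|\mathcal A|),\qquad\eta=\frac1{k^2\Lambda},\qquad w_j=B_j-\log\frac m{\eta^7}.
$$

These quantities do not depend on the boxes. By assumption, $\log(1/\eta)=o(k)$, so $w_j=\tau_jk-o(k)$.

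For a node $v'$ at depth $j\ge1$ with parent $v$, define

$$
W_{v'}(A)=\sum_{x,x'\in A:\ \langle x,x'\rangle\le w_j}P_{v'}(x)P_{v'}(x').
$$

Call $v'$ *exceptional for $A$* if $W_{v'}(A)>\eta^7\,4^{B_j}\,U_v(A)^2$.

*Claim.* The boxes can be chosen so that the following hold for all $1\le j\le m$, all nodes $v$ at depth $j-1$, and all $A\in\mathcal A$.

- **(T1)** At most $\Lambda$ children of $v$ are exceptional for $A$.
- **(T2)** For every $\theta\ge U_v(A)$, we have $\sum_{v'}\min\{2^{-B_j}P_{v'}(A),\theta\}\le\Lambda\theta$, where $v'$ ranges over the children of $v$.

To prove the claim, choose each side of each child as an independent, uniformly random half of the parent's side. Condition on the box of $v$. If $U_v(A)=0$, both properties are trivial, so assume that $U_v(A)>0$. The subtrees of the children are independent, and $\mathbb E[P_{v'}]=U_v$.

Consider one halving step. In expectation, it multiplies the product of the uniform probabilities of $x$ and $x'$ by at most $2^{\langle x,x'\rangle}$. Indeed, a coordinate contributes the factor $4\cdot\frac12$ if $x$ and $x'$ agree there, and at most $4\cdot\frac14$ otherwise.

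Now write $P_{v'}(x)P_{v'}(x')$ as an average over two independent paths that start at $v'$. Their last common node has depth $i$ with probability at most $2^{-(B_{j+1}+\dots+B_i)}\le2^{-(i-j)w_j}$. Below that node, the boxes on the two paths are conditionally independent. Hence, for $\langle x,x'\rangle\le w_j$,

$$
\mathbb E\big[P_{v'}(x)P_{v'}(x')\big]\le\sum_{i=j}^m2^{-(i-j)w_j}\,2^{(i-j+1)w_j}\,U_v(x)U_v(x')\le m2^{w_j}U_v(x)U_v(x').
$$

It follows that $\mathbb E[W_{v'}(A)]\le\eta^72^{B_j}U_v(A)^2$. By Markov's inequality, each child is exceptional with probability at most $2^{-B_j}$.

If $\xi_1,\xi_2,\dots$ are independent and nonnegative with $\sum_i\mathbb E[\xi_i]\le1$, then $\mathbb E\exp(\sum_i\min\{\xi_i,1\})\le e^{e-1}$. Therefore

$$
\Pr\Big[\sum_i\min\{\xi_i,1\}>\Lambda\Big]\le e^{2-\Lambda}.
$$

Apply this to the indicators of the children being exceptional, and to the variables $2^{-B_j}P_{v'}(A)/U_v(A)$. A union bound over $v$ and $A$ has total probability at most $2M|\mathcal A|e^{2-\Lambda}<1$. So some choice of boxes satisfies (T1), and satisfies (T2) for $\theta=U_v(A)$. Larger $\theta$ follow because $\min\{a,\theta\}/\theta$ is nonincreasing in $\theta$. This proves the claim, and we fix such a choice.

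**Step 3: six unlikely events.** The theorem is linear in the strategy, so it suffices to treat deterministic strategies. For now, assume that $K\le T$ always.

Let $A_t$ be the set of configurations that give the same answers as $X$ to the first $\min\{t,K\}$ questions. For each $t\le T$, the possible values of $A_t$ partition $\Sigma$ and belong to $\mathcal A$. The set $A_T$ determines all earlier sets $A_t$, the number $K$, and the output $\hat Y$.

Given its parent and the answers up to time $t$, the true node at depth $j$ has posterior probability

$$
\pi_j(t)=\frac{2^{-B_j}P_{V_j}(A_t)}{P_{V_{j-1}}(A_t)} .
$$

Since $\pi_j(0)=2^{-B_j}<\eta$, there is a last time $t_j\le T$ at which $\pi_j(t_j)<\eta$.

For a node $v'$ at depth $j\ge1$ and a set $A$ with $P_{v'}(A)>0$, let $z(v',A)\in\Sigma$ minimize $P_{v'}[\langle X,z\rangle\le w_j\mid A]$. Call $(v',A)$ *focused* if $W_{v'}(A)\le\eta P_{v'}(A)^2$. For a focused pair, averaging over $z$ drawn from $P_{v'}(\cdot\mid A)$ shows that the minimum is at most $\eta$.

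Put $Z_j=z(V_j,A_{t_j})$ for $j\ge1$, and let $Z_0$ be any fixed configuration. Each $Z_j$ is a function of $(V_j,A_T)$.

We exclude the following events, first for $1\le j\le m$ and $0\le t<T$.

- **(E1)** $P_{V_{j-1}}(A_t)<\eta\,U_{V_{j-1}}(A_t)$. Given $V_{j-1}$, summing over the possible values of $A_t$ shows that this has probability at most $\eta$.
- **(E2)** $P_{V_{j-1}}(A_{t+1})<\eta\,P_{V_{j-1}}(A_t)$. A question has two answers, so this has probability at most $2\eta$.
- **(E3)** $\pi_j(t)<\eta$, and $V_j$ is exceptional for $A_t$. Given $(V_{j-1},A_t)$, this has probability at most $\Lambda\eta$ by (T1).
- **(E4)** $(V_j,A_t)$ is focused, and $\langle X,z(V_j,A_t)\rangle\le w_j$. This has probability at most $\eta$.

Two further events concern the final state.

- **(E5)** $P_{V_0}(A_T)<\eta2^{-K}$. By Kraft's inequality, this has probability at most $\eta$.
- **(E6)** For a given $0\le j\le m$: either $j=m$ or $\pi_{j+1}(T)<\eta$, and in addition
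$$
\nu_{Z_j,\hat Y}(X)\ge\frac{2^{-k(L-j)}}{\eta\,P_{V_j}(A_T)} .
$$

To bound (E6), condition on $V_j=v$ and $A_T=A$, and put $\theta=\eta P_v(A)$. The configurations that satisfy the displayed inequality form a fixed set $G\in\mathcal A$. Since $\nu_{Z_j,\hat Y}$ is a probability distribution, $|G|\le2^{k(L-j)}\theta$. The box of $v$ has $2^{k(L-j)}$ elements, so $U_v(G)\le\theta$.

If $j=m$, then $P_v=U_v$, and (E6) has conditional probability at most $\theta/P_v(A)=\eta$. If $j<m$, the condition $\pi_{j+1}(T)<\eta$ restricts $V_{j+1}$ to children with $2^{-B_{j+1}}P_{v'}(A)<\theta$. By (T2), the conditional probability is then at most

$$
\frac1{P_v(A)}\sum_{v'}\min\big\{2^{-B_{j+1}}P_{v'}(G),\theta\big\}\le\Lambda\eta .
$$

We have listed $O(k)$ events, each of probability at most $\Lambda\eta=k^{-2}$. With probability $1-O(1/k)$, none of them occurs.

**Step 4: counting the questions.** Suppose that none of the events occurs. Let $J\in\{0,\dots,m\}$ be maximal such that $\pi_j(T)\ge\eta$ for all $1\le j\le J$. We first show that

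$$
\langle X,Z_J\rangle\ge\tau_Jk-o(k).\tag{A.2}
$$

This is trivial for $J=0$, because $\tau_0=0$. For $J\ge1$, put $t=t_J$. Then $t<T$ and $\pi_J(t)<\eta\le\pi_J(t+1)$. Since $A_{t+1}\subseteq A_t$ and (E2) fails, we have $\pi_J(t)\ge\eta\,\pi_J(t+1)\ge\eta^2$. Since (E1) fails,

$$
P_{V_J}(A_t)\ge\eta^2\,2^{B_J}P_{V_{J-1}}(A_t)\ge\eta^3\,2^{B_J}U_{V_{J-1}}(A_t).
$$

Since (E3) fails, $V_J$ is not exceptional for $A_t$. Hence

$$
W_{V_J}(A_t)\le\eta^7\,4^{B_J}U_{V_{J-1}}(A_t)^2\le\eta\,P_{V_J}(A_t)^2 .
$$

So $(V_J,A_t)$ is focused, and (A.2) follows from the failure of (E4).

Next, we use the failure of (E5), the telescoping product $\prod_{j\le J}\pi_j(T)\ge\eta^m$, and the failure of (E6) for $j=J$. In this order, they give

$$
\eta2^{-K}\le P_{V_0}(A_T)\le\eta^{-m}\,2^{-\sum_{j\le J}B_j}\,P_{V_J}(A_T)\le\frac{\eta^{-m-1}\,2^{-\sum_{j\le J}B_j-k(L-J)}}{\nu_{Z_J,\hat Y}(X)} .
$$

Taking logarithms and inserting (A.1) and (A.2), we obtain

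$$
K+2^{-\ell}(k+\rho)\ge k\Big(\sum_{j\le J}\tau_j+L-J-\ell(1-\tau_J)-1\Big)-o(k).
$$

Finally, $\sum_{j\le J}\tau_j\ge\int_0^J(1-e^{-x/\ell})\,dx=J-\ell\tau_J$. Whatever the value of $J$, it follows that

$$
K+2^{-\ell}(k+\rho)\ge k(m-1)-o(k).\tag{A.3}
$$

For a strategy that may ask more than $T$ questions, apply the argument to its truncation after $T$ questions. If the truncation takes effect, the original strategy has $K>T\ge km$ and satisfies (A.3) anyway. So (A.3) holds with probability $1-O(1/k)$ for every deterministic strategy, with uniform error terms. Its left-hand side is nonnegative, and taking expectations proves the theorem. ∎

## Appendix B. Evaluation of the testing strategies

*Proof of Lemma 3.3.* We use the following theorem of Gilbert and Moore [9]. A random variable $Z$ on a finite ordered set can be determined by adaptive questions of the form "is $Z\le i$?", with at most $H(Z)+2$ questions on average.

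List the positions of the infected individuals in increasing order, and append $N+1$. Determine these entries one after another, each time using the conditional distribution given the earlier entries. If the last entry found is $n$ (initially $n=0$), asking whether the next one is at most $i$ amounts to testing the pool $\{n+1,\dots,i\}$. By the chain rule, the conditional entropies add up to $H(\mathbf X)$. The expected number of searches is $\mu+1$. ∎

*Proof of Lemma 3.4.* Write

$$
p_n=\Pr[X_n=1],\qquad\alpha_n=\Pr[Y_n=1\mid X_n=1],\qquad f_n=\Pr[X_n=0,Y_n=1],
$$

with $\alpha_n=0$ if $p_n=0$. Let $y_n=\Pr[Y_n=1]=\alpha_np_n+f_n$.

*The strategy.* Select each individual $n$ with probability $\alpha_n$, independently of everything else. Declare the unselected individuals healthy. For $\alpha_n>0$, put $\varepsilon_n=\min\{1,y_n/\alpha_n\}$. Assign a selected $n$ to the class $j\ge0$ with $2^{-j}\le\varepsilon_n<2^{-j+1}$.

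The weight of a group $C$ is $\omega(C)=\sum_{n\in C}p_n$. Call a group of class $j$ *light* if $\omega(C)\le2^{-j-1}$. Start with singletons, and merge two light groups of the same class as long as this is possible. At the end, each class has at most one light group. Every group of class $j$ with more than one member has weight at most $2^{-j}$.

Treat each group as a single individual and find the positive groups by Lemma 3.3. Declare the members of positive groups infected, and everyone else healthy.

*Errors.* An infected individual is missed exactly when it is not selected. This gives equality in the second line of (1).

Now fix the selection and let $n$ belong to the group $C$. If $C=\{n\}$, then $n$ is never a false positive. Otherwise, the union bound shows that it is one with probability at most

$$
\omega(C)-p_n\le\varepsilon_n-p_n\le f_n/\alpha_n .
$$

Multiplying by the selection probability $\alpha_n$ gives the first line of (1).

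*Number of tests.* Fix the selection. A group of weight $\omega\le1$ is positive with probability at most $\omega$. Its status thus has entropy at most $\omega\log(e/\omega)$, and this bound increases on $(0,1]$. The light groups together contribute at most

$$
\sum_{j\ge0}2^{-j-1}(j+1+\log e)<4 .
$$

Every other group satisfies $\omega(C)>\varepsilon_n/4$ for all $n\in C$, so it contributes at most $\sum_{n\in C}p_n\log(4e/\varepsilon_n)$. The expected number of positive groups is at most $\mu$. By subadditivity of entropy, Lemma 3.3, and averaging over the selection,

$$
\mathbb E[K]\le\sum_{n:\,\alpha_n>0}\alpha_np_n\log\frac{4e}{\varepsilon_n}+2\mu+6 .
$$

In the expression for $I(X_n;Y_n)$ as an average of two divergences, keep only the term for $X_n=1$. Since $(1-\alpha)\ln(1-\alpha)\ge-\alpha$, we get

$$
I(X_n;Y_n)\ge p_n\Big(\alpha_n\log\frac{\alpha_n}{y_n}+(1-\alpha_n)\log(1-\alpha_n)\Big)\ge\alpha_np_n\log\frac{\alpha_n}{y_n}-p_n\log e .
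$$

Thus $\alpha_np_n\log(1/\varepsilon_n)\le I(X_n;Y_n)+p_n\log e$, which is trivial when $\varepsilon_n=1$. The lemma follows because $4+2\log e<7$. ∎
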